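\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{H\hspace{-3pt}}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ts}{\theta_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{argmin}
\setlist[enumerate]{label=(\roman*)}

\title{On the Errors Tolerated by Proximal Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal gradient algorithm solves every convex composite problem as long
as its errors are summable in norm. We determine all the error sequences that
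have this property. In $\R^d$ with $d\ge2$, they are exactly the sequences
whose partial sums have finite $2$-variation. The criterion is deterministic,
accounts for cancellations, and involves neither the objective nor the
iterates. It rests on a non-asymptotic bound, which shows that the worst-case
cost of an error sequence equals its squared $2$-variation, up to a factor
depending only on $d$. The result is specific to finite dimension: in Hilbert
space, no variation exponent larger than one is sufficient. As applications,
we prove convergence of the iterates on unbounded domains, both for Markov
chain Monte Carlo gradients with a fixed batch size and for samples with no
Markov, mixing or martingale structure.
\end{abstract}

\noindent\textbf{Keywords:} Proximal gradient methods; Non-summable errors;
$p$-variation; Stochastic approximation.

\section{Introduction}\label{sec:intro}

We consider the composite problem
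\[
\textbf{(P)}\qquad \min_{\theta\in\R^d}F(\theta),\qquad F=f+g .
\]
Here $f$ is a smooth loss, for instance a negative log-likelihood, and $g$
encodes a penalty or a constraint.

\begin{assumption}\label{H1}
The function $g:\R^d\to(-\infty,+\infty]$ is proper, convex and lower
semicontinuous. The function $f:\R^d\to\R$ is convex and differentiable, and
$\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{H2}
The set $\cL$ of minimizers of $F$ is not empty.
\end{assumption}

The domain $\Theta=\{g<\infty\}$ and the set $\cL$ may both be unbounded. Write
\[
\Prox_{\gamma,g}(\theta)=\argmin_{\vartheta}
\Big\{g(\vartheta)+\frac1{2\gamma}\|\vartheta-\theta\|^2\Big\}.
\]
Step sizes are called \emph{admissible} if $\gamma_n>0$, $\gamma_nL\le1$ and
$\sum_n\gamma_n=\infty$.

\begin{algorithm}[Proximal gradient algorithm with errors]\label{algo}
Given $\theta_0\in\Theta$, step sizes $(\gamma_n)$ and errors $(e_n)$, set for
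$n\ge1$
\[
\theta_n=\Prox_{\gamma_n,g}
\big(\theta_{n-1}-\gamma_n\nabla f(\theta_{n-1})+e_n\big).
\]
\end{algorithm}

If the gradient is replaced by an approximation
$\nabla f(\theta_{n-1})+\eta_n$, then $e_n=-\gamma_n\eta_n$. If $f=0$,
Algorithm~\ref{algo} is the inexact proximal point algorithm.

Which errors leave the convergence of this algorithm intact? The usual answer
goes back to \citet{rockafellar} and is $\sum_n\|e_n\|<\infty$; see
\citet{cw}, \citet{slb} and, for a stochastic version, \citet{cp}. This
condition has the merit of involving the errors alone. However, it ignores
their signs, and so it excludes Monte Carlo approximations with a fixed batch
size. \citet[Theorem~2]{afm} take the signs into account. They prove
convergence when the three series
\begin{equation}\label{eq:afm}
\sum_ne_n,\qquad \sum_n\|e_n\|^2,\qquad
\sum_n\ip{T_{\gamma_n}(\theta_{n-1})}{e_n}
\end{equation}
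converge, where $T_\gamma(\theta)=\Prox_{\gamma,g}(\theta-\gamma\nabla
f(\theta))$. The third series depends on the trajectory whose behavior is in
question. They control it by probabilistic arguments, on a bounded domain.

Other departures from summability answer different questions. Relative error
criteria tie the errors to the iterates and modify the algorithm \citep{ss}.
Errors that are merely small lead to approximate solutions \citep{lmt}.
Necessary and sufficient noise conditions are known for Robbins--Monro
recursions with a single attracting zero \citep{kc,wck}, but under
H\ref{H1} and H\ref{H2} they do not even keep the iterates bounded
(Proposition~\ref{prop:schedule}).

We say that $(e_n)$ is \emph{tolerated} if Algorithm~\ref{algo} converges to a
point of $\cL$ for all $f,g$ satisfying H\ref{H1} and H\ref{H2}, all
admissible step sizes and all $\theta_0$. Our aim is to describe the tolerated
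sequences. Set $S_0=0$ and $S_n=e_1+\dots+e_n$. The $p$-variation of a
sequence $y$ between times $s$ and $t$ is
\[
V^{(p)}_{s,t}(y)=\sup_{s\le n_0<\dots<n_r\le t}
\Big(\sum_{i=1}^r\|y_{n_i}-y_{n_{i-1}}\|^p\Big)^{1/p}.
\]
We omit the superscript when $p=2$, and the subscripts when
$(s,t)=(0,\infty)$. Summability of the errors means $V^{(1)}(S)<\infty$.

Our main result, Theorem~\ref{thm:main}, states that for every $d\ge2$
\[
(e_n)\ \text{is tolerated}\quad\Longleftrightarrow\quad V(S)<\infty .
\]
Theorem~\ref{thm:bound} is its quantitative form. It shows that the classical
error bound remains true when $\sum_k\|e_k\|$ is replaced by a multiple of the
$2$-variation, and that no essentially smaller function of the errors can be
used.

We then turn to sampled gradients. Theorem~\ref{thm:mcmc} treats Markov chain
Monte Carlo (MCMC) with a fixed batch size, for an arbitrary penalty and domain.
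Theorem~\ref{thm:frozen} treats arbitrary sequences of samples, under a
condition that is checked with the parameter held fixed.

Section~\ref{sec:huber} presents the example behind the necessity of the
criterion. Section~\ref{sec:dim} shows that the answer is different on the
real line and in Hilbert space. The proofs are collected in
Section~\ref{sec:proofs}.

\section{Proximal gradient algorithms with deterministic errors}\label{sec:det}

The effect of the errors is measured by the sum
$\sum_n\ip{\theta_n-\ts}{e_n}$, where $\ts\in\cL$. The inequality of
\citet{young} bounds such a sum when the two paths have finite $p$- and
$q$-variation with $1/p+1/q>1$. It fails for $p=q=2$, which is the case we
need. The next lemma recovers this case from the fact that sublevel sets are
convex and nested.

\begin{lemma}\label{lem:key}
Let $x_0,\dots,x_N$ be points of a Euclidean space of dimension $d$, with
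$x_n=x_{n-1}+e_n-\kappa_n$. Assume that there are numbers $\ell_n\in\R$ and
$\beta_n\ge0$ such that, for all $1\le m,n\le N$,
\begin{align}
\ip{\kappa_n}{x_n}&\ge-\beta_n, \label{eq:O1}\\
\ip{\kappa_n}{x_n-x_m}&\ge-\beta_n\qquad\text{whenever }\ell_m\le\ell_n .
\label{eq:O2}
\end{align}
Set $K_d=344^d$ and
$A=\|x_0\|+(\sum_{n=1}^N\beta_n)^{1/2}+K_dV_{0,N}(S)$. Then
\[
\max_{t\le N}\Big|\sum_{n=1}^t\ip{x_n}{e_n}\Big|\le K_d\,A\,V_{0,N}(S),
\qquad V_{0,N}(x)\le K_d\,A .
\]
\end{lemma}
\begin{proof}See Section~\ref{sec:proof:key}.\end{proof}

We shall take $x_n=\theta_n-\ts$ and $\ell_n=F(\theta_n)$. The levels $\ell_n$
may rise and fall arbitrarily. The proof looks at time intervals on which
$\|x_n\|$ keeps the same order of magnitude. On such an interval, the segment
from the origin to the lowest point visited lies in all the sublevel sets that
are met. This bounds the total size of the components of $\kappa_n$ along the
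segment. The other $d-1$ components then satisfy \eqref{eq:O1} and
\eqref{eq:O2} with larger $\beta_n$, and induction applies.

The idea that a ball inside a convex set bounds the total normal reaction is
classical for reflected and sweeping processes \citep{tanaka,cepa,cmr}. The
resulting estimates degenerate with the radius of the ball, so they cannot be
used when the sublevel sets collapse onto $\cL$. For reflection in an orthant,
$p$-variation estimates were given by \citet{fs}. Without errors, the second
bound of the lemma is a relative of the finite length of steepest descent
curves \citep{mp,dddl,gbr}. A recursion on the dimension is also used for
nested convex bodies by \citet{bansal}.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $(e_n)$ be a sequence in $\R^d$. The following are
equivalent.
\begin{enumerate}
\item $V(S)<\infty$.
\item The sequence $(e_n)$ is tolerated.
\item The iterates of Algorithm~\ref{algo} are bounded for all $f,g$
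satisfying H\ref{H1} and H\ref{H2}, all admissible step sizes and all
$\theta_0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:proof:main}.\end{proof}

Condition (i) says that the errors add up as if they were orthogonal. Indeed,
it holds if and only if there are $\omega_n\ge0$ with $\sum_n\omega_n<\infty$
and
\[
\|e_{s+1}+\dots+e_t\|^2\le\omega_{s+1}+\dots+\omega_t
\qquad\text{for all }s<t
\]
(take $\omega_n=V_{0,n}(S)^2-V_{0,n-1}(S)^2$). For example, $e_n=(-1)^nn^{-a}u$
with $u\ne0$ is tolerated exactly when $a>1/2$, whereas summability requires
$a>1$. If the errors are random and (i) holds almost surely, a single null set
serves for all problems, including problems chosen after the errors have been
seen.

Theorem~\ref{thm:main} gives the weakest possible condition on the errors
alone. It does not contain the criterion \eqref{eq:afm}, which refers to one
problem and one schedule and may hold when $V(S)=\infty$. In our proof of
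necessity the step sizes depend on the errors. For a prescribed schedule we
show that the exponent $2$ remains critical
(Proposition~\ref{prop:schedule}), but we do not determine the exact class of
errors.

\begin{theorem}\label{thm:bound}
Assume H\ref{H1} and H\ref{H2}. Let $(\theta_n)$ be given by
Algorithm~\ref{algo} with $\gamma_n>0$ and $\gamma_nL\le1$, and let
$\ts\in\cL$. For all $n\ge1$,
\begin{equation}\label{eq:bound}
\|\theta_n-\ts\|^2+2\sum_{k=1}^n\gamma_k\{F(\theta_k)-\min F\}
\le\big(\|\theta_0-\ts\|+c\,V_{0,n}(S)\big)^2
\end{equation}
with $c=3K_d$, and
\begin{equation}\label{eq:var}
V_{0,n}(\theta)\le2K_d\|\theta_0-\ts\|+4K_d^2\,V_{0,n}(S).
\end{equation}
If the step sizes are nonincreasing, then \eqref{eq:bound} also holds with
$c=4+\ln n$, whatever the dimension.
\end{theorem}
\begin{proof}See Section~\ref{sec:proof:bound}.\end{proof}

The bound of \citet[Proposition~1]{slb} has the same form as
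\eqref{eq:bound}, with $2\sum_{k\le n}\|e_k\|$ in place of $cV_{0,n}(S)$. The
gain is visible when the gradient errors $\eta_k$ do not tend to zero. Let
$D=\|\theta_0-\ts\|>0$, and suppose that the partial sums of the $\eta_k$ have
$2$-variation at most $\sigma\sqrt n$ up to time $n$. With the constant step
$\gamma=\min\{1/L,\,D/(c\sigma\sqrt n)\}$, convexity and \eqref{eq:bound} give
\[
F\Big(\frac1n\sum_{k=1}^n\theta_k\Big)-\min F
\le2\max\Big\{\frac{LD^2}n,\ \frac{c\,\sigma D}{\sqrt n}\Big\}.
\]
The familiar stochastic rate thus holds along each such error path.

The $2$-variation in \eqref{eq:bound} is the right quantity for \emph{every}
error sequence. Take $f=0$, $g=\|\cdot\|^2/2$ and $\theta_0=\ts=0$. Let
$0=n_0<\dots<n_r\le n$ attain $V_{0,n}(S)$. Set $\gamma_{n_i}=1$ and let the
other step sizes tend to zero. In the limit,
$2\theta_{n_i}-\theta_{n_{i-1}}=S_{n_i}-S_{n_{i-1}}$, so that
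$V_{0,n}(S)^2\le9\sum_i\|\theta_{n_i}\|^2$. Hence, for $\theta_0=\ts$, the
supremum of the left side of \eqref{eq:bound} over all problems and step sizes
lies between $V_{0,n}(S)^2/9$ and $9K_d^2V_{0,n}(S)^2$.

\section{Proximal gradient algorithms with sampled gradients}\label{sec:sto}

We now suppose that $\nabla f(\theta_{n-1})$ is replaced by
$H_{\theta_{n-1}}(X_n)$, where $X_n$ is a sample in a measurable space
$\mathsf X$. Thus
\begin{equation}\label{eq:sampled}
e_n=-\gamma_n\eta_n,\qquad
\eta_n=H_{\theta_{n-1}}(X_n)-\nabla f(\theta_{n-1}).
\end{equation}
A batch of fixed size counts as one sample in a product space. The errors now
depend on the iterates. Inequality \eqref{eq:var} controls this feedback, so no
separate stability argument is needed.

\subsection{Markov chain Monte Carlo with fixed batch size}

\begin{assumption}\label{H3}
Given the past, $X_n$ has distribution $P_{\theta_{n-1}}(X_{n-1},\cdot)$, where
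the $P_\theta$ are Markov kernels. There are measurable functions $W\ge1$ and
$(\theta,x)\mapsto\widehat H_\theta(x)$, and a constant $C$, such that
$\sup_n\E[W^2(X_n)]<\infty$ and, for all $\theta,\theta'\in\Theta$,
\begin{gather*}
\widehat H_\theta-P_\theta\widehat H_\theta=H_\theta-\nabla f(\theta),\qquad
\|\widehat H_\theta\|+\|P_\theta\widehat H_\theta\|\le CW,\\
\|P_\theta\widehat H_\theta-P_{\theta'}\widehat H_{\theta'}\|
\le CW\|\theta-\theta'\| .
\end{gather*}
\end{assumption}

By Lemmas~13 and~14 of \citet{afm}, this follows from their assumptions of
uniform geometric ergodicity and Lipschitz dependence on $\theta$.

\begin{theorem}\label{thm:mcmc}
Assume H\ref{H1}--H\ref{H3} and \eqref{eq:sampled}. Let the step sizes be
deterministic and admissible, with $\sum_n\gamma_n^2\ln n<\infty$ and
$\sum_n|\gamma_{n+1}-\gamma_n|<\infty$. Then $(\theta_n)$ converges almost
surely to a point of $\cL$.
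\end{theorem}
\begin{proof}See Section~\ref{sec:proof:mcmc}.\end{proof}

\citet[Theorem~4(i)]{afm} assume in addition that $\Theta$ is bounded and that
$\|\Prox_{\gamma,g}(\theta)-\theta\|\le C\gamma$ on $\Theta$. Both assumptions
are removed here. The price is the factor $\ln n$, which does not affect the
schedules $\gamma_n\propto n^{-\alpha}$.

\subsection{Arbitrary sequences of samples}

Freeze the parameter and set
\[
Z_n(\theta)=\sum_{k=1}^n\gamma_k\{H_\theta(X_k)-\nabla f(\theta)\}.
\]
Fix $\ts\in\cL$. For a map $Z:\Theta\to\R^d$, let $|Z|$ be the sum of
$\|Z(\ts)\|$ and of the Lipschitz constant of $Z$. Variations of $(Z_n)$ are
computed in this norm.

\begin{theorem}\label{thm:frozen}
Assume H\ref{H1}, H\ref{H2} and \eqref{eq:sampled}, with admissible step
sizes.
\begin{enumerate}
\item If $V^{(p)}(Z)<\infty$ for some $p\in[1,2)$, then $(\theta_n)$ converges
to a point of $\cL$.
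\item Suppose that
$H_\theta(x)-\nabla f(\theta)=\sum_{i=1}^J\phi_i(x)G_i(\theta)$, with real
functions $\phi_i$ and Lipschitz maps $G_i$. Suppose that for some
$h\in[1/2,1)$ and $C<\infty$,
\[
\E\Big[\Big(\sum_{s<k\le t}\phi_i(X_k)\Big)^2\Big]\le C(t-s)^{2h}
\qquad\text{for all }i\text{ and }s<t .
\]
If $\gamma_n=\gamma_1n^{-\alpha}$ with $h<\alpha\le1$, then the condition in
(i) holds almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:proof:frozen}.\end{proof}

The structure in (ii) holds for least squares. It also holds for finite sums
$f=\sum_i\pi_if_i$ of functions with Lipschitz gradients, with
$\phi_i(x)=\mathbf 1_{\{x=i\}}-\pi_i$ and $G_i=\nabla f_i$. The samples may be
only pairwise independent, may have long memory, or may be deterministic.
Conditions on partial sums at a frozen parameter were used by \citet{lmd} to
obtain rates in smooth unconstrained problems. Here $g$ is arbitrary, and the
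iterates themselves converge even if $\cL$ is not a single point.

\section{A smooth example: the tilted Huber loss}\label{sec:huber}

Let $d\ge2$, and let $u_1,u_2$ be the first two vectors of the canonical
basis. Take $g=0$ and
\begin{equation}\label{eq:huber}
f(\theta)=\psi(\|\theta\|)-\ip{u_1}{\theta},\qquad
\psi(r)=\begin{cases}(1+r^2)/2,&r\le1,\\ r,&r\ge1.\end{cases}
\end{equation}
Then $\nabla f(\theta)=\theta/\max(1,\|\theta\|)-u_1$. So H\ref{H1} holds with
$L=1$, and $\cL=\{tu_1:t\ge1\}$. When an error moves the iterate off this
half-line, the gradient brings it back slightly further out. The gain is
quadratic in the displacement and does not depend on its sign.

\begin{lemma}\label{lem:huber}
Apply Algorithm~\ref{algo} to \eqref{eq:huber}. If $(S_n)$ and $(\theta_n)$
are bounded, then $\sum_n\gamma_n\ip{u_2}{\theta_{n-1}}^2<\infty$.
\end{lemma}
\begin{proof}See Section~\ref{sec:proof:huber}.\end{proof}

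This lemma yields the necessity in Theorem~\ref{thm:main}. It also shows that
no choice of schedule raises the exponent $2$.

\begin{proposition}\label{prop:schedule}
For every admissible sequence of step sizes in $(0,1]$, there are errors
$e_n=-\gamma_n\eta_n$ such that $\eta_n\to0$, $\sum_ne_n$ converges,
$V^{(p)}(S)<\infty$ for all $p>2$, and the iterates for \eqref{eq:huber} are
unbounded.
\end{proposition}
\begin{proof}See Section~\ref{sec:proof:schedule}.\end{proof}

If $\sum_n\gamma_n^2<\infty$, the first two series in \eqref{eq:afm} converge
in this example. The third one therefore cannot simply be dropped.

\section{The role of the dimension}\label{sec:dim}

\begin{proposition}\label{prop:dim}
\leavevmode
\begin{enumerate}
\item If $d=1$, then $(e_n)$ is tolerated if and only if $\sum_ne_n$
converges.
\item In an infinite-dimensional Hilbert space, there are a convex Lipschitz
function $g$ with a minimizer, step sizes $\gamma_n\ge1$, and errors with
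$V^{(p)}(S)<\infty$ for all $p>1$, such that Algorithm~\ref{algo} with $f=0$
has unbounded iterates.
\item A constant $c$ for which \eqref{eq:bound} always holds in $\R^d$
satisfies $c\ge\sqrt{d-1}/5$.
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{sec:proof:dim}.\end{proof}

The critical variation exponent is thus infinite on the line, equal to $2$ in
every finite dimension $d\ge2$, and equal to $1$ in Hilbert space. In
particular, the exponent in the criterion of \citet{rockafellar} is optimal in
its original setting, and no argument valid in all Hilbert spaces can prove
Theorem~\ref{thm:main}. We do not know whether the best constant in
\eqref{eq:bound} is polynomial in $d$.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

We use the following elementary facts. The variation $V^{(p)}_{s,t}$ is a
seminorm, and orthogonal projections do not increase it. It is at most
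$\sum_{s<n\le t}\|y_n-y_{n-1}\|$, and at most $2(\sum_n\|y_n\|^p)^{1/p}$. For
$s\le u\le t$,
\begin{equation}\label{eq:super}
V^{(p)}_{s,u}(y)^p+V^{(p)}_{u,t}(y)^p\le V^{(p)}_{s,t}(y)^p,\qquad
V^{(p)}_{s,t}(y)\le V^{(p)}_{s,u}(y)+V^{(p)}_{u,t}(y).
\end{equation}
If $V^{(p)}(y)<\infty$, the first inequality gives
$V^{(p)}_{m,\infty}(y)\to0$ as $m\to\infty$. In particular $y$ is a Cauchy
sequence.

If $x_n=x_{n-1}+e_n-\kappa_n$, taking the inner product with $x_n$ gives
\begin{equation}\label{eq:energy}
\tfrac12\|x_n\|^2-\tfrac12\|x_{n-1}\|^2+\tfrac12\|x_n-x_{n-1}\|^2
+\ip{\kappa_n}{x_n}=\ip{x_n}{e_n}.
\end{equation}
For Algorithm~\ref{algo}, the optimality condition of the proximal map reads
\begin{equation}\label{eq:kappa}
\kappa_n:=\theta_{n-1}+e_n-\theta_n
=\gamma_n\{\nabla f(\theta_{n-1})+\zeta_n\},\qquad
\zeta_n\in\partial g(\theta_n).
\end{equation}
The next two inequalities are standard.

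\begin{lemma}\label{lem:step}
Assume H\ref{H1} and $\gamma_nL\le1$. For all $z\in\Theta$ and $\ts\in\cL$,
\begin{align}
\ip{\kappa_n}{\theta_n-z}&\ge\gamma_n\{F(\theta_n)-F(z)\}
-\tfrac12\|\theta_n-\theta_{n-1}\|^2,\label{eq:step1}\\
\ip{\kappa_n}{\theta_n-\ts}&\ge-\tfrac14\|\theta_n-\theta_{n-1}\|^2 .
\label{eq:step2}
\end{align}
\end{lemma}
\begin{proof}
Smoothness and convexity of $f$ give
\[
f(\theta_n)-f(z)\le\ip{\nabla f(\theta_{n-1})}{\theta_n-z}
+\tfrac L2\|\theta_n-\theta_{n-1}\|^2 .
\]
Adding $g(\theta_n)-g(z)\le\ip{\zeta_n}{\theta_n-z}$ proves \eqref{eq:step1}.

Next let $G=\gamma_n\{\nabla f(\theta_{n-1})-\nabla f(\ts)\}$. Since
$-\nabla f(\ts)\in\partial g(\ts)$ and $\partial g$ is monotone,
$\ip{\kappa_n}{\theta_n-\ts}\ge\ip{G}{\theta_n-\ts}$. Cocoercivity of
$\nabla f$ and $\gamma_nL\le1$ give $\ip{G}{\theta_{n-1}-\ts}\ge\|G\|^2$. So
the left side of \eqref{eq:step2} is at least
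$\|G\|^2+\ip{G}{\theta_n-\theta_{n-1}}\ge-\frac14\|\theta_n-\theta_{n-1}\|^2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:det}}

\subsubsection{Proof of Lemma~\ref{lem:key}}\label{sec:proof:key}

We argue by induction on $d$. The case $d=0$ is trivial. Let $d\ge1$ and write
$K=K_{d-1}\ge1$.

\medskip\noindent\emph{Step 1: one block.} Let $0\le s<t\le N$, and set
\[
\rho=\|x_s\|,\quad v=V_{s,t}(S),\quad b=\sum_{s<n\le t}\beta_n,\quad
\mu=\max_{s<\tau\le t}\Big|\sum_{s<n\le\tau}\ip{x_n}{e_n}\Big| .
\]
Assume that
\begin{equation}\label{eq:quiet}
\|x_n\|\ge\rho/2\quad\text{for }s<n\le t,\qquad 42Kv+\sqrt b<\rho .
\end{equation}
We claim that
\begin{equation}\label{eq:block}
\mu\le42Kv\rho,\qquad V_{s,t}(x)\le40K\rho,\qquad
\max_{s\le n\le t}\|x_n\|\le3\rho .
\end{equation}

Put $r=\rho+\mu/\rho$, so that $v\le Kv\le\rho\le r$. By \eqref{eq:O1}, the
numbers $\delta_n=\ip{\kappa_n}{x_n}+\beta_n$ are nonnegative. Summing
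\eqref{eq:energy} gives, for $s\le\tau\le t$,
\begin{equation}\label{eq:apriori}
\tfrac12\|x_\tau\|^2+\sum_{s<n\le\tau}\delta_n
\le\tfrac12\rho^2+\mu+b\le\tfrac32\rho r .
\end{equation}
In particular $\|x_\tau\|\le\sqrt{3\rho r}\le2r$.

Choose $m_0\in(s,t]$ with the smallest level $\ell_{m_0}$, and let
$u=x_{m_0}/\|x_{m_0}\|$. For a vector $y$, write $y'=\ip yu$ and $y''=y-y'u$.
By \eqref{eq:O2}, $\|x_{m_0}\|\kappa_n'\le\delta_n$ for every $n\in(s,t]$.
Since $\|x_{m_0}\|\ge\rho/2$, inequality \eqref{eq:apriori} gives
$\sum_{s<n\le t}(\kappa'_n)_+\le3r$. Moreover
\[
-\sum_{s<n\le t}\kappa_n'=x_t'-x_s'-(S_t'-S_s')\le2r+\rho+v\le4r .
\]
Using $|a|=2a_+-a$, we obtain
\begin{equation}\label{eq:BV}
\sum_{s<n\le t}|\kappa_n'|\le10r .
\end{equation}

Consider first the component along $u$. We have
$x_n'=x_s'+(S_n'-S_s')-\sum_{s<j\le n}\kappa_j'$, and therefore
\[
\sum_{s<n\le\tau}x_n'e_n'=x_s'(S_\tau'-S_s')+\tfrac12(S_\tau'-S_s')^2
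+\tfrac12\sum_{s<n\le\tau}(e_n')^2
-\sum_{s<j\le\tau}\kappa_j'(S_\tau'-S_{j-1}').
\]
By \eqref{eq:BV}, this is at most $\rho v+v^2+10rv\le12rv$ in absolute value.
Also $V_{s,t}(x')\le v+10r\le11r$.

Consider now the orthogonal component. For $m,n\in(s,t]$, both
$|\kappa_n'x_n'|$ and $|\kappa_n'(x_n'-x_m')|$ are at most $4r|\kappa_n'|$.
Hence the recursion $x_n''=x_{n-1}''+e_n''-\kappa_n''$, $s<n\le t$, satisfies
\eqref{eq:O1} and \eqref{eq:O2} in $u^\perp$, with the same levels and with
$\beta_n$ replaced by $\beta_n+4r|\kappa_n'|$. By \eqref{eq:BV}, these numbers
sum to at most $41r^2$. The corresponding value of $A$ is at most
$\rho+\sqrt{41}\,r+Kv\le9r$. The induction hypothesis yields
\[
\max_{s<\tau\le t}\Big|\sum_{s<n\le\tau}\ip{x_n''}{e_n''}\Big|\le9Krv,
\qquad V_{s,t}(x'')\le9Kr .
\]

Adding the two components, we get $\mu\le21Krv$ and $V_{s,t}(x)\le20Kr$. By
\eqref{eq:quiet}, $\mu\le\rho r/2=(\rho^2+\mu)/2$. So $\mu\le\rho^2$ and
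$r\le2\rho$, and \eqref{eq:block} follows.

\medskip\noindent\emph{Step 2: decomposition into blocks.} Set $s_0=0$. Given
$s_i\le N$, let $\rho_i=\|x_{s_i}\|$, and let $s_{i+1}$ be the first
$n\in(s_i,N]$ such that
\begin{equation}\label{eq:stop}
\|x_n\|<\rho_i/2\qquad\text{or}\qquad
42K\,V_{s_i,n}(S)+\Big(\sum_{s_i<j\le n}\beta_j\Big)^{1/2}\ge\rho_i .
\end{equation}
If there is no such $n$, set $s_{i+1}=N+1$ and stop. Each block
$[s_i,s_{i+1}-1]$ is either a single point or satisfies \eqref{eq:quiet}. In
both cases \eqref{eq:block} holds on it, with $\rho=\rho_i$ (and $\mu=0$ for a
single point).

Let $t_i=\min(s_{i+1},N)$, and set
\[
v_i=V_{s_i,t_i}(S),\qquad
a_i=42Kv_i+\Big(\sum_{s_i<j\le t_i}\beta_j\Big)^{1/2}.
\]
By \eqref{eq:super}, $\sum_iv_i^2\le V_{0,N}(S)^2$. Hence
$(\sum_ia_i^2)^{1/2}\le42KV_{0,N}(S)+(\sum_n\beta_n)^{1/2}$.

By \eqref{eq:O1}, $\|x_n\|^2\le\|x_n\|(\|x_{n-1}\|+\|e_n\|)+\beta_n$, so that
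$\|x_n\|\le\|x_{n-1}\|+\|e_n\|+\sqrt{\beta_n}$. Suppose $s_{i+1}\le N$. In the
first case of \eqref{eq:stop}, $\rho_{i+1}\le\rho_i/2$. In the second case,
$\rho_i\le a_i$, and \eqref{eq:block} gives
$\rho_{i+1}\le3\rho_i+a_i\le4a_i$. Thus $\rho_{i+1}\le\rho_i/2+4a_i$ in both
cases. By Minkowski's inequality, $R=(\sum_i\rho_i^2)^{1/2}$ satisfies
$R\le\|x_0\|+R/2+4(\sum_ia_i^2)^{1/2}$. Therefore $R\le8A$.

\medskip\noindent\emph{Step 3: conclusion.} A partial sum of
$\ip{x_n}{e_n}$ splits into sums covered by \eqref{eq:block} and single terms
with $n=s_{i+1}$. Such a term is at most $\rho_{i+1}v_i$ in absolute value. By
the Cauchy--Schwarz inequality, the partial sum is at most
\[
(42K+1)\,V_{0,N}(S)\,R\le344K\,A\,V_{0,N}(S)
\]
in absolute value.

Finally, take a subdivision of $[0,N]$. Its squared increments within block
$i$ sum to at most $(40K\rho_i)^2$. An increment from block $i$ to a later
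block $j$ has square at most $18(\rho_i^2+\rho_j^2)$. Each block is entered at
most once and left at most once. So $V_{0,N}(x)^2\le(1600K^2+36)R^2$, and
$V_{0,N}(x)\le41KR\le344KA$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof:main}

We use Theorem~\ref{thm:bound} and Lemma~\ref{lem:huber}, whose proofs below
do not depend on this one.

Assume (i). By \eqref{eq:var}, $V(\theta)<\infty$, so $\theta_n$ converges to
some $\theta_\infty$. By \eqref{eq:bound} and $\sum_n\gamma_n=\infty$, we have
$\liminf_nF(\theta_n)=\min F$. Lower semicontinuity gives
$\theta_\infty\in\cL$. Thus (i) implies (ii), and (ii) clearly implies (iii).

Now assume $V(S)=\infty$. If $(S_n)$ is unbounded, (iii) fails for $f=g=0$.
Suppose then that $(S_n)$ is bounded. Some coordinate of $S$ has infinite
$2$-variation, and we may assume that it is $w_n=\ip{u_2}{S_n}$. By
\eqref{eq:super}, $V_{m,\infty}(w)=\infty$ for every $m$. Concatenating finite
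subdivisions, we find $n_1<n_2<\cdots$ with
\begin{equation}\label{eq:div}
\sum_i(w_{n_{i+1}}-w_{n_i})^2=\infty .
\end{equation}
Apply Algorithm~\ref{algo} to \eqref{eq:huber}, with $\gamma_n=1$ if $n-1$ is
one of the $n_i$ and $\gamma_n=2^{-n}$ otherwise. These step sizes are
admissible. With $y_n=\ip{u_2}{\theta_n}$ and $c_n=1/\max(1,\|\theta_n\|)$,
the recursion gives
\begin{equation}\label{eq:y}
w_t-w_s=y_t-y_s+\sum_{s<n\le t}\gamma_nc_{n-1}y_{n-1}.
\end{equation}
Suppose that $(\theta_n)$ is bounded. Then $\sum_iy_{n_i}^2<\infty$ by
Lemma~\ref{lem:huber}, while \eqref{eq:y} gives
\[
|w_{n_{i+1}}-w_{n_i}|\le|y_{n_{i+1}}|+2|y_{n_i}|+2^{-n_i}\sup_n|y_n| .
\]
This contradicts \eqref{eq:div}. So (iii) fails. \qed

\subsubsection{Proof of Theorem~\ref{thm:bound}}\label{sec:proof:bound}

Fix $n$. Write $D=\|\theta_0-\ts\|$, $v=V_{0,n}(S)$ and
$\Delta_k=F(\theta_k)-\min F$.

\medskip\noindent\emph{Arbitrary step sizes.} By Lemma~\ref{lem:step}, the
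hypotheses of Lemma~\ref{lem:key} hold with $x_k=\theta_k-\ts$,
$\ell_k=F(\theta_k)$ and $\beta_k=\frac12\|\theta_k-\theta_{k-1}\|^2$. Let
$M=\max_{t\le n}|\sum_{k\le t}\ip{x_k}{e_k}|$ and $E=(D^2+2M)^{1/2}$. Sum
\eqref{eq:energy}, and use first \eqref{eq:step1} with $z=\ts$, then
\eqref{eq:step2}. This gives
\[
\|x_n\|^2+2\sum_{k=1}^n\gamma_k\Delta_k\le E^2,\qquad
\sum_{k=1}^n\beta_k\le E^2 .
\]
Lemma~\ref{lem:key} now yields $E^2\le D^2+2K_dv(D+E+K_dv)$. Hence
$(E-K_dv)^2\le(D+2K_dv)^2$, and $E\le D+3K_dv$. This proves \eqref{eq:bound}.
The second bound of Lemma~\ref{lem:key} reads
$V_{0,n}(\theta)\le K_d(D+E+K_dv)$, which gives \eqref{eq:var}.

\medskip\noindent\emph{Nonincreasing step sizes.} By \eqref{eq:energy} and
\eqref{eq:step1}, for all $z\in\Theta$,
\begin{equation}\label{eq:evi}
\|\theta_k-z\|^2\le\|\theta_{k-1}-z\|^2
-2\gamma_k\{F(\theta_k)-F(z)\}+2\ip{\theta_k-z}{e_k}.
\end{equation}
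For $q\in[0,1]$, define $z_0=\ts$ and $z_k=qz_{k-1}+(1-q)\theta_k$. Put
$y_k=\theta_k-z_{k-1}$. Then $\theta_k-z_k=qy_k$ for $k\ge1$, and
\[
y_1=\theta_1-\ts,\qquad y_k=qy_{k-1}+\theta_k-\theta_{k-1}\quad(k\ge2).
\]
The function $\Phi(q)=D^2+2\sum_{k=1}^n\ip{y_k}{e_k}$ is a polynomial. By
\eqref{eq:evi} with $z=\ts$, the left side of \eqref{eq:bound} is at most
$\Phi(1)$.

By convexity, $F(z_{k-1})-\min F\le(1-q)\sum_{1\le j<k}q^{k-1-j}\Delta_j$. As
the step sizes are nonincreasing, it follows that
$\sum_{k\le n}\gamma_k\{F(\theta_k)-F(z_{k-1})\}\ge0$. Summing \eqref{eq:evi}
with $z=z_{k-1}$, we obtain
\begin{equation}\label{eq:Phi}
(1-q)\sum_{k=1}^n\|y_k\|^2\le(1-q^2)\sum_{k=1}^n\|y_k\|^2\le\Phi(q).
\end{equation}
At $q=0$ this gives $\Phi(0)\le D^2+2v\sqrt{\Phi(0)}$, so that
$\sqrt{\Phi(0)}\le D+2v$.

Since $\partial_qy_k=\sum_{1\le j<k}q^{k-1-j}y_j$, we have
$\Phi'(q)=2\sum_{j=1}^n\ip{y_j}{r_j}$, where for $q<1$
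\[
r_j=\sum_{j<k\le n}q^{k-1-j}e_k
=(1-q)\sum_{l\ge1}q^{l-1}\big(S_{\min(j+l,n)}-S_j\big).
\]
Grouping the indices $j$ by their residue modulo $l$ shows that
\[
\sum_{j=1}^n\|S_{\min(j+l,n)}-S_j\|^2\le\min(l,n)\,v^2 .
\]
By Jensen's inequality, $\sum_j\|r_j\|^2\le v^2\min\{n,1/(1-q)\}$. With
\eqref{eq:Phi}, this gives
\[
\Phi'(q)\le2v\sqrt{\Phi(q)}\,
\min\Big\{\sqrt{\frac n{1-q}},\ \frac1{1-q}\Big\}.
\]
The minimum has integral $2+\ln n$ over $[0,1)$. Integrating the derivative of
$\sqrt{\Phi+\varepsilon}$ and letting $\varepsilon\downarrow0$, we conclude
that $\sqrt{\Phi(1)}\le D+(4+\ln n)v$. \qed

\subsection{Proofs for Section~\ref{sec:sto}}

\begin{lemma}\label{lem:loop}
Assume H\ref{H1} and H\ref{H2}, with admissible step sizes. Suppose that there
are finite numbers $a_m$, and $\varepsilon_m\to0$, such that
$V_{m,n}(S)\le a_m+\varepsilon_mV_{m,n}(\theta)$ for all $m<n$. Then
$(\theta_n)$ converges to a point of $\cL$.
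\end{lemma}
\begin{proof}
Fix $m$ with $8K_d^2\varepsilon_m\le1$, and apply \eqref{eq:var} to the
algorithm started at time $m$. This gives
$V_{m,n}(S)\le2a_m+4K_d\varepsilon_m\|\theta_m-\ts\|$ for all $n>m$. Hence
$V(S)<\infty$. We conclude by the implication (i)$\Rightarrow$(ii) of
Theorem~\ref{thm:main}, whose proof is valid for all $d\ge1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:mcmc}}\label{sec:proof:mcmc}

We use the following result of \citet[Theorem~3]{lewko}. If the maximal
partial sum operator of an orthonormal system $(\varphi_n)$ is bounded on
$L^2$, then the partial sums $Y_n=\sum_{k\le n}a_k\varphi_k$ satisfy
$\E[V(Y)^2]\le C'\sum_na_n^2\ln(n+1)$ for a constant $C'$. By Doob's
inequality, this applies to normalized martingale differences.

Let $r_n=P_{\theta_n}\widehat H_{\theta_n}(X_n)$. As in \citet{afm}, write
$\eta_n=\xi_n+(r_{n-1}-r_n)+\chi_n$ with
\[
\xi_n=\widehat H_{\theta_{n-1}}(X_n)-r_{n-1},\qquad
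\chi_n=r_n-P_{\theta_{n-1}}\widehat H_{\theta_{n-1}}(X_n).
\]
The $\xi_n$ are martingale differences, bounded in $L^2$. Applying the result
above to each coordinate, we see that the partial sums of $\gamma_n\xi_n$ have
finite $2$-variation almost surely. Next,
\[
\sum_{k=1}^n\gamma_k(r_{k-1}-r_k)=\gamma_1r_0-\gamma_{n+1}r_n
+\sum_{k=1}^n(\gamma_{k+1}-\gamma_k)r_k .
\]
The series $\sum_n\gamma_{n+1}^2\|r_n\|^2$ and
$\sum_n|\gamma_{n+1}-\gamma_n|\,\|r_n\|$ have finite expectations. So this
sequence too has finite $2$-variation almost surely. Finally, by H\ref{H3} and
the Cauchy--Schwarz inequality,
\[
\sum_{m<k\le n}\gamma_k\|\chi_k\|
\le C\Big(\sum_{k>m}\gamma_k^2W^2(X_k)\Big)^{1/2}V_{m,n}(\theta).
\]
The series on the right converges almost surely, so Lemma~\ref{lem:loop}
applies. \qed

\subsubsection{Proof of Theorem~\ref{thm:frozen}}\label{sec:proof:frozen}

(i) We follow the argument of \citet{young}. To a subdivision
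$s=n_0<\dots<n_{r+1}=t$, attach the sum
$\sum_{i=0}^r(Z_{n_{i+1}}-Z_{n_i})(\theta_{n_i})$. The finest subdivision gives
$S_s-S_t$, and the coarsest gives $(Z_t-Z_s)(\theta_s)$. Deleting an interior
point $n_i$ changes the sum by at most
$|Z_{n_{i+1}}-Z_{n_i}|\,\|\theta_{n_i}-\theta_{n_{i-1}}\|$. By the inequality
of arithmetic and geometric means, the smallest of these $r$ products is at
most $r^{-1/p-1/2}V^{(p)}_{s,t}(Z)V_{s,t}(\theta)$.

Since $p<2$, the constant $C_p=1+\sum_{r\ge1}r^{-1/p-1/2}$ is finite. Deleting
the interior points one at a time gives, for $m\le s<t\le n$,
\[
\|S_t-S_s\|\le V^{(p)}_{s,t}(Z)
\big(1+\|\theta_m-\ts\|+C_pV_{m,n}(\theta)\big).
\]
By \eqref{eq:super},
\[
V_{m,n}(S)\le V^{(p)}_{m,n}(S)\le V^{(p)}_{m,\infty}(Z)
\big(1+\|\theta_m-\ts\|+C_pV_{m,n}(\theta)\big).
\]
As $V^{(p)}_{m,\infty}(Z)\to0$, Lemma~\ref{lem:loop} applies.

(ii) Choose $p$ with $h<1/p<\alpha$, so that $1<p<2$. It suffices to show
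that $Y_n=\sum_{k\le n}\gamma_k\phi_i(X_k)$ has finite $p$-variation almost
surely, for each $i$. Let $Y_I$ be the increment of $Y$ over a dyadic interval
$I\subset(2^j,2^{j+1}]$ of length $2^l$. Summation by parts gives
$\E[Y_I^2]^{1/2}\le\sqrt C\gamma_12^{-j\alpha+lh}$. Every subinterval of
$(2^j,2^{j+1}]$ is a disjoint union of dyadic intervals, with at most two of
each length. By the inequalities of Minkowski and Jensen,
\[
\E\big[V^{(p)}_{2^j,2^{j+1}}(Y)\big]
\le2\sum_{l=0}^j\Big(\sum_{|I|=2^l}\E|Y_I|^p\Big)^{1/p}
\le2\sqrt C\gamma_1(j+1)\,2^{j(1/p-\alpha)} .
\]
This is summable in $j$, and \eqref{eq:super} gives $\E[V^{(p)}(Y)]<\infty$.
\qed

\subsection{Proofs for Sections~\ref{sec:huber} and~\ref{sec:dim}}

\subsubsection{Proof of Lemma~\ref{lem:huber}}\label{sec:proof:huber}

Let $a_n=\ip{u_1}{\theta_n}$, $y_n=\ip{u_2}{\theta_n}$ and
$c_n=1/\max(1,\|\theta_n\|)$. Since $(c_na_n)^2+(c_ny_n)^2\le1$, we have
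$1-c_na_n\ge(c_ny_n)^2/2$. The first coordinate of the recursion gives
\[
a_n-a_0-\ip{u_1}{S_n}=\sum_{k=1}^n\gamma_k(1-c_{k-1}a_{k-1})
\ge\frac12\sum_{k=1}^n\gamma_kc_{k-1}^2y_{k-1}^2 .
\]
The left side is bounded and $\inf_nc_n>0$. \qed

\subsubsection{Proof of Proposition~\ref{prop:schedule}}
\label{sec:proof:schedule}

Let $t_n=\gamma_1+\dots+\gamma_n$ and $\varphi(t)=(1+t)^{-1/2}\sin t$. Set
$w_n=\varphi(t_n)$ and $S_n=w_nu_2$. Both $\varphi$ and $\varphi'$ vanish at
infinity, so $S_n\to0$ and $\eta_n\to0$. The function $\varphi$ is zero at the
multiples of $\pi$, and its total variation on $[j\pi,(j+1)\pi]$ is
$O(j^{-1/2})$. Splitting increments at these zeros shows that
$V^{(p)}(S)<\infty$ for $p>2$.

Suppose that the iterates are bounded, and let $y_n=\ip{u_2}{\theta_n}$.
Define $\bar y(t)=y_n$ and $\bar w(t)=w_n$ for $t\in[t_n,t_{n+1})$.
Lemma~\ref{lem:huber} says that $\bar y$ is square integrable. Identity
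\eqref{eq:y} holds for any step sizes. Since $\gamma_n\le1$, it gives, for
$t\ge1$,
\[
|\bar w(t+\pi)-\bar w(t)|\le|\bar y(t+\pi)|+|\bar y(t)|
+\int_{t-1}^{t+\pi}|\bar y(s)|\,\mathrm ds .
\]
So the left side is square integrable. But if
$t-\pi/2\in2\pi\mathbb N+[0,1]$, then $\bar w(t)\ge(1+t)^{-1/2}\cos1$ and
$\bar w(t+\pi)\le0$. This is a contradiction. \qed

\subsubsection{Proof of Proposition~\ref{prop:dim}}\label{sec:proof:dim}

(i) The choice $f=g=0$ shows that $\sum_ne_n$ must converge. Conversely,
assume that it does, and let $\ts\in\cL$. On the line, both
$\theta\mapsto\theta-\gamma_nf'(\theta)$ and $\Prox_{\gamma_n,g}$ are
nondecreasing and $1$-Lipschitz, and their composition fixes $\ts$. Hence
$(\theta_n-\ts)_+\le((\theta_{n-1}-\ts)_++e_n)_+$. By induction, for $m\le n$,
\[
(\theta_n-\ts)_+\le(\theta_m-\ts)_++\max_{m\le j\le n}(S_n-S_j).
\]
As $(S_n)$ is a Cauchy sequence, $(\theta_n-\ts)_+$ converges. The same holds
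for the negative part. So $\theta_n$ has a limit $\theta_\infty$, and
$\sum_n\kappa_n$ converges by \eqref{eq:kappa}.

Suppose that $\theta_\infty\notin\cL$, and say $\theta_\infty>\ts$. For large
$n$, the subgradient $f'(\theta_n)+\zeta_n$ of $F$ is at least
$(F(\theta_n)-\min F)/(\theta_n-\ts)$. This ratio has a positive lower limit,
and $f'(\theta_n)-f'(\theta_{n-1})\to0$. Thus
$\liminf_n\kappa_n/\gamma_n>0$, which contradicts $\sum_n\gamma_n=\infty$.

(ii) The iterates will turn slowly through an orthonormal sequence $(u_j)$, as
in the examples of \citet{baillon} and \citet{hundal}. The function $g$ is then
obtained by an interpolation in the manner of \citet{afriat}.

Fix numbers $\varepsilon_j>0$, and set $r_1=1$ and $\theta_0=u_1$. Stage $j$
takes place in the plane of $u_j$ and $u_{j+1}$. There we write
\[
v(\phi)=\cos\phi\,u_j+\sin\phi\,u_{j+1},\qquad
\nu(\phi)=\sin\phi\,u_j-\cos\phi\,u_{j+1},
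\]
so that $\ip{\nu(\phi')}{v(\phi)}=\sin(\phi'-\phi)$. Given $r_j>0$, an integer
$N\ge3$ and $\alpha\in(0,\pi/2)$, put $h=\alpha/N$, $\lambda=\cos2h/\cos h$ and
\[
z_i=(r_j+\varepsilon_j)\lambda^i\,v(ih),\qquad0\le i\le N .
\]
The vector $z_{i-1}-z_i$ is orthogonal to $v((i+1)h)$. Since
$\sin2h>\lambda\sin h$, it is a positive multiple of $\nu((i+1)h)$.

By the intermediate value theorem, we can choose $\alpha$ so that
$z_N=\varepsilon_ju_j+r_{j+1}u_{j+1}$ for some $r_{j+1}>0$. As $N\to\infty$,
$\lambda^N\to1$ uniformly in $\alpha$. Hence
$\cos\alpha\to\varepsilon_j/(r_j+\varepsilon_j)$ and
$r_{j+1}^2\to r_j^2+2r_j\varepsilon_j$. We fix $N$ so large that
\begin{equation}\label{eq:grow}
\alpha+h\le\pi/2,\qquad r_{j+1}^2\ge r_j^2+r_j\varepsilon_j .
\end{equation}

Let $\theta_1,\theta_2,\dots$ list the points $z_1,\dots,z_N$ of the
successive stages. Define the errors by $S_n=\varepsilon_ju_j$ for $n$ in
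stage $j$. At the first step of each stage, $\theta_{n-1}+e_n=z_0$. So
$\kappa_n=\theta_{n-1}+e_n-\theta_n$ equals $z_{i-1}-z_i$ whenever
$\theta_n=z_i$. The points of later stages project onto nonnegative multiples
of $v(\pi/2)$ in the plane of stage $j$. Together with $\alpha+h\le\pi/2$,
this gives
\begin{equation}\label{eq:order}
\ip{\kappa_n}{\theta_n}>0,\qquad
\ip{\kappa_n}{\theta_m}\le0\quad\text{for }m>n .
\end{equation}
Choose recursively $\gamma_n\ge\max(1,\|\kappa_n\|)$ so large that
$\ip{\kappa_n}{\theta_m}/\gamma_n\le\ip{\kappa_m}{\theta_m}/\gamma_m$ for all
$1\le m<n$. Set
\[
g(\theta)=\max\Big\{0,\ \sup_n\ip{\kappa_n}{\theta}/\gamma_n\Big\}.
\]
This function is convex and $1$-Lipschitz, and it is minimal at $0$. By
\eqref{eq:order} and the choice of the step sizes,
$g(\theta_n)=\ip{\kappa_n}{\theta_n}/\gamma_n$. Hence
$\kappa_n/\gamma_n\in\partial g(\theta_n)$, which means that
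$\theta_n=\Prox_{\gamma_n,g}(\theta_{n-1}+e_n)$.

Take $\varepsilon_j=1/j$. Then $V^{(p)}(S)\le2(\sum_jj^{-p})^{1/p}<\infty$ for
all $p>1$, while $r_j\to\infty$ by \eqref{eq:grow}.

(iii) Let $d\ge2$, and run the first $d-1$ stages in $\R^d$ with
$\varepsilon_j=1$. By \eqref{eq:grow}, $r_{j+1}\ge r_j+1/3$. At the final time
$n$ we therefore have $\|\theta_n\|\ge1+(d-1)/3$, whereas $\|\theta_0\|=1$ and
$V_{0,n}(S)\le\sqrt{2(d-1)}$. Inequality \eqref{eq:bound} with $\ts=0$ forces
$c\ge\sqrt{d-1}/(3\sqrt2)$. \qed

\end{document}
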